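\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newenvironment{pf}{\par\noindent{\it Proof:} }{\hfill$\Box$\par\medskip}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Th}{\hat{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\wt}{\mathrm{wt}}

\begin{document}

\title{Short Proofs and Corrections of the Bounds for Binary Error
Correcting Network Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Jaggi and Li studied linear network coding over $\F_{2^m}$, in a
network with $E$ edges and min-cut $C$, against an adversary who flips a
fraction $p$ of all transmitted bits. They stated that the best rate is at
least $1-H(2p)E/C$ and, for $p<C/(2Em)$, at most $1-H(p)E/C$. Working under
their invertibility assumption, we prove the lower bound for $p\le1/4$ by one
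union bound, with no metric and no iterative construction. The codebook is
linear and independent of the network, whose matrices are needed only for
decoding. The upper bound is false as stated. We give a short proof of it with
an added term of at most $2\log(eEm)/(Cm)$, and a separate proof of the
original form for $C\ge4$ and sufficiently small $p$. If the receiver never
learns the network's matrices, the stated lower bound is also false, and we
prove $1-2H(p)E/C$ in its place.
\end{abstract}

\section{Introduction}
Alice sends packets to Bob through a network whose nodes mix them linearly. An
adversary may flip a fraction $p$ of all the bits in transit, on whichever
links it likes. How much of the network's capacity can Alice still use?

One line of work on such questions counts corrupted packets~\cite{CY,SKK}, so
that one flipped bit costs as much as a destroyed packet. Wang, Jaggi and
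Li~\cite{WJL} count bits instead. Their main result is the two-sided bound
\begin{equation}\label{eq:stated}
1-H(2p)\frac EC\ \le\ R^*\ \le\ 1-H(p)\frac EC
\end{equation}
on the best achievable rate $R^*$. The right side is their Hamming-type
Theorem~1, stated for $p<C/(2Em)$. The left side is their Gilbert--Varshamov
(GV) type Theorem~2 for coherent codes and Theorem~3 for non-coherent codes.
The proofs introduce a transform metric, estimate the volumes of its balls,
and select codewords one at a time, first for a known network and then for an
unknown one. Wang and Jaggi~\cite{WJ} give an extended treatment.

Our proof of the lower bound has one step. Whatever the network, two codewords
that it can confuse differ by a small matrix times a sparse matrix. There are
few such products, so random parity checks exclude all of them. This gives the
full rate in~\eqref{eq:stated}, for $p\le1/4$, with one codebook for all
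networks (Theorem~\ref{thm:gv}).

In two places we prove less than~\cite{WJL} states, because the statements
have counterexamples.

First, the upper bound in~\eqref{eq:stated} fails for some networks with $C=1$
and with $C=2$. Theorem~\ref{thm:ham} proves it throughout $p<C/(2Em)$ with a
correction term that does not vanish with the block length.
Claim~\ref{cl:exact} removes that term when $C\ge4$ and $p$ is small enough.

Second, ``non-coherent'' can mean that the codebook is chosen without knowing
the network, or that Bob must also decode without knowing it. The text
of~\cite{WJL} asks for the latter, while its count supports the former.
Theorem~\ref{thm:gv} proves the former. For the latter the stated rate is not
always achievable (Claim~\ref{cl:blind}), and Theorem~\ref{thm:blind} gives
$2H(p)$ in place of $H(2p)$.

The tools are classical. Lemma~\ref{lem:checks} is the averaging form of
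Varshamov's bound~\cite{Var}, which applies to arbitrary error
sets~\cite{Loe}. Gabidulin and Simonis~\cite{GS} give a GV bound for a class
of metrics that includes the transform metric. We claim no priority for random
linear codes on this channel; to our recollection they also appear
in~\cite{WJ}. The observation that the number of possible network matrices
does not grow with the block length is from~\cite{WJL}. So is the family of
noise patterns in Theorem~\ref{thm:ham}: there we only remove the metric and
repair the count.

\section{Model}
\subsection{Network model}
The network is acyclic and has $E$ edges and min-cut $C$. There are $C$ edges
leaving the source and $C$ entering the sink. Each edge carries $n$ symbols of
$\F_q$, where $q=2^m$, and internal nodes forward $\F_q$-linear combinations
of their inputs. We write $N=Em$. Logarithms are binary, and $H$ is the binary
entropy function.

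\subsection{Code model}
\noindent{\bf Noise:} Fix a basis of $\F_q$ over $\F_2$. The weight $\wt$ of a
symbol, vector or matrix is the number of ones in its binary expansion. Put
\[
\calB(s)=\{Z\in\F_q^{E\times n}:\ \wt(Z)\le sNn\}.
\]
The adversary chooses any $Z\in\calB(p)$, where $0<p\le1/2$.

\noindent{\bf Channel:} An input $X\in\F_q^{C\times n}$ is received as
\begin{equation}\label{eq:channel}
Y=TX+\Th Z .
\end{equation}
Here $\Th\in\F_q^{C\times E}$ is the impulse response matrix. The transfer
matrix $T$ consists of its first $C$ columns, those of the source's edges. As
in~\cite{WJL}, we assume that all $C\times C$ submatrices of $\Th$ are
invertible. We call such a $\Th$ {\it admissible}, and consider only
parameters for which one exists.

\noindent{\bf Codes:} A code $\calX\subseteq\F_q^{C\times n}$ has rate
$R=\log|\calX|/(Cmn)$, the normalization used in the theorems of~\cite{WJL}. A
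{\it collision} is an equality
\begin{equation}\label{eq:coll}
TX+\Th Z=T'X'+\Th'Z',\qquad Z,Z'\in\calB(p),
\end{equation}
with distinct codewords $X,X'$. The code is
\begin{itemize}
\item {\it good for $\Th$} if it has no collision with $\Th'=\Th$;
\item {\it universal} if it is good for every admissible $\Th$;
\item {\it blind} if it has no collision for any admissible $\Th,\Th'$.
\end{itemize}
The first is the coherent setting, and the others are the two meanings of
``non-coherent''. A rate is {\it achievable} if codes approach or exceed it as
$n\to\infty$ with the other parameters fixed.

\subsection{Toy Example}\label{sec:toy}
Take a path of eight edges over $\F_2$, so that $C=m=1$, $E=8$ and
$\Th=(1,\dots,1)$. Let $p=1/64$, which is below $C/(2Em)=1/16$. Bob receives
Alice's $n$ bits with at most $n/8$ of them flipped. Ordinary binary GV
codes~\cite{Gil,Var} therefore achieve rate $1-H(1/4)>0.18$. The upper bound
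in~\eqref{eq:stated} is $1-8H(1/64)<0.08$, so it is false. Flips on different
edges can have the same effect at the sink, and that bound counts them
separately.

\section{Random Parity Checks}
We use two standard facts. The first takes the place of the metric and of the
codeword-by-codeword construction.

\begin{lemma}\label{lem:checks}
Let $V$ be a finite vector space over $\F_2$ and let $0\in D\subseteq V$. Some
subspace $U$ has $U\cap D=\{0\}$ and $|U|\ge|V|/(2|D|)$.
\end{lemma}
\begin{pf}
Let $U$ be the common kernel of $r=\lceil\log|D|\rceil$ independent uniform
linear forms, so $|U|\ge2^{-r}|V|$. It contains a nonzero element of $D$ with
probability at most $(|D|-1)2^{-r}<1$.
\end{pf}

\begin{lemma}\label{lem:vol}
For $0<s\le1/2$ and integers $0\le w\le N$,
\[
|\calB(s)|\le2^{H(s)Nn},\qquad \binom Nw\ge\frac{2^{NH(w/N)}}{N+1}.
\]
\end{lemma}
\begin{pf}
Under independent bits of bias $s$, each element of $\calB(s)$ has probability
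at least $2^{-H(s)Nn}$. For $N$ independent bits of bias $w/N$, the likeliest
of the $N+1$ weights is $w$, and each string of that weight has probability
$2^{-NH(w/N)}$.
\end{pf}

\section{Main results}
Subsections~\ref{sec:ham} and~\ref{sec:gv} contain the complete proofs of the
three theorems. Subsection~\ref{sec:scale}, on which they do not depend,
examines when the corrections to~\eqref{eq:stated} are needed.

\subsection{Hamming-type bound}\label{sec:ham}
\begin{theorem}\label{thm:ham}
Let $p<C/(2Em)$ and $w=\lfloor pN\rfloor$. For every $n$, a code that is good
for an admissible $\Th$ has
\[
R\le1-\frac{\log\binom Nw}{Cm}
\le1-H\Big(\frac wN\Big)\frac EC+\frac{\log(N+1)}{Cm}.
\]
\end{theorem}
\begin{pf}
Restrict $Z$ to have weight $w$ in every column. Then $Z\in\calB(p)$, so $Y$
determines the codeword $X$ and hence $\Th Z$. This determines $Z$, since two
columns of weight $w$ differ in at most $2w<C$ symbols and any $C$ columns of
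$\Th$ are independent. Thus $|\calX|\binom Nw^n\le2^{Cmn}$. Now apply
Lemma~\ref{lem:vol}.
\end{pf}

{\it Note:} If $pN$ is an integer, as the proof in~\cite{WJL} tacitly assumes,
then $w/N=p$. In general, with $\delta=p-w/N<1/N$, concavity gives
$H(p)-H(w/N)\le H(\delta)\le\log(eN)/N$, so
\[
R\le1-H(p)\frac EC+\frac{2\log(eN)}{Cm}.
\]
The correction term disappears in~\cite{WJL} because the factor $N+1$ is not
raised to the power $n$ along with the binomial coefficient. The proof
of~\cite[Theorem~3]{WJ} argues instead that all $Z$ of total weight $pNn$ have
distinct images. It overlooks the columns in which two such matrices agree.

\subsection{Gilbert--Varshamov-type bounds}\label{sec:gv}
\subsubsection{Coherent and universal codes}
A universal code is in particular a coherent one, so a single statement covers
both. The condition $p\le1/4$, implicit in~\cite{WJL}, is the usual range of
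the GV bound.

\begin{theorem}\label{thm:gv}
For $p\le1/4$ and every $n$ there is an $\F_2$-linear universal code with
\[
R\ge1-H(2p)\frac EC-\frac{E+1}{n}.
\]
\end{theorem}
\begin{pf}
If $TX+\Th Z=TX'+\Th Z'$ with $Z,Z'\in\calB(p)$, then $X+X'=T^{-1}\Th(Z+Z')$
belongs to
\[
D=\{AW:\ A\in\F_q^{C\times E},\ W\in\calB(2p)\}.
\]
So any $\F_2$-subspace meeting $D$ only in $0$ is universal. By
Lemma~\ref{lem:vol}, $\log|D|\le CEm+H(2p)Nn$. Lemma~\ref{lem:checks} gives
such a subspace of dimension at least $Cmn-H(2p)Nn-CEm-1$.
\end{pf}

{\it Note:} Only the invertibility of $T$ was used. The same code serves all
sinks of a multicast at once.

\subsubsection{Blind codes}
When $\Th'\ne\Th$, the two patterns in~\eqref{eq:coll} cannot be merged into
one element of $\calB(2p)$. The balls removed in the proof
of~\cite[Theorem~3]{WJL} each use a single impulse response, so they do not
account for this case. Gilbert's argument~\cite{Gil} applies if the two
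patterns are counted separately.

\begin{theorem}\label{thm:blind}
For $p\le1/2$ and every $n$ there is a blind code with
\[
R\ge1-2H(p)\frac EC-\frac{2E}{n}.
\]
\end{theorem}
\begin{pf}
Take a maximal blind code $\calX$. Every $X'\in\F_q^{C\times n}$
satisfies~\eqref{eq:coll} for some codeword $X$ and some $\Th,\Th',Z,Z'$, and
these five objects determine $X'$. Hence
$2^{Cmn}\le|\calX|\,2^{2CEm}\,2^{2H(p)Nn}$.
\end{pf}

\subsection{Scale of Parameters}\label{sec:scale}
The example in Section~\ref{sec:toy} has repeated columns. The upper bound
in~\eqref{eq:stated} also fails without them.

\begin{claim}\label{cl:two}
Let $C=2$, $m=63$ and $E=q$. For some admissible $\Th$ and all $p<C/(2Em)$
close enough to $C/(2Em)$, a rate above $1-H(p)E/C$ is achievable.
\end{claim}
\begin{pf}
Let $\Th$ have the columns $(1,a)^{\top}$, $a\in\F_q$. It is admissible. To
realize it, split it into square blocks $B_1,\dots,B_L$ and use a chain of $L$
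hops with two parallel edges each. The node after hop $j<L$ applies
$B_{j+1}^{-1}B_j$, and the sink applies $B_L$.

Let $G$ consist of the pairs $(a,b)\in\F_q^2$ for which the binary expansion
of $a$ lies in the $[63,57,3]$ Hamming code~\cite{Ham}. Then $|G|=q^2/64$. Put
$c(0,0)=0$, $c(0,b)=2$ for $b\ne0$, and $c(a,b)=\wt(a)\ge3$ for $a\ne0$. The
first coordinate of $\Th z$ is the sum of the entries of $z$, so
$\Th z=v\in G$ implies $\wt(z)\ge c(v)$.

Let $D=\{(v_i)\in G^n:\sum_ic(v_i)\le2n\}$. With $\lambda=m^{-3}$,
\begin{align*}
|D|^{1/n}&\le\sum_{v\in G}\lambda^{c(v)-2}\\
&\le m^6+q+q\sum_{j\ge3}\frac{m^{6-2j}}{j!}\le\frac{5q}{4}.
\end{align*}
Lemma~\ref{lem:checks} gives a subspace $U\subseteq G^n$ with $U\cap D=\{0\}$
and $|U|\ge\frac12(q/80)^n$. The code $T^{-1}U$ is good for every
$p<1/N=C/(2Em)$, so the rate $\log(q/80)/(2m)$ is achievable. On the other
hand $NH(1/N)\ge\log(2N)$. As $p\to1/N$, the limit of $1-H(p)E/C$ is therefore
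at most $\log(q/126)/(2m)$.
\end{pf}

For larger min-cuts and small $p$ the original bound can be recovered, by a
longer argument. We use the posterior-sampling proof of the Elias--Bassalygo
bound, which is the classical case of the method of Alrabiah and
Guruswami~\cite{AG}.

\begin{claim}\label{cl:exact}
Let $k=\lfloor C/2\rfloor\ge2$ and suppose that $(4pN/k)^k\le p/3$. For every
admissible $\Th$, every achievable rate is at most $1-H(p)E/C$.
\end{claim}
For fixed $C\ge4$, $E$ and $m$, the hypothesis holds for all sufficiently
small $p$. If $k2^k\ge24N$, it holds for all $p\le k/(8N)$.

\begin{pf}
The hypothesis forces $p<k/(4N)\le1/8$. Put $s=p+p^2\le9p/8$. Generate the $N$
bits of a column in order, with a coin of bias $s$, but write only zeros once
$k$ ones have appeared. The coin is abandoned with probability at most
$\binom Nks^k\le(esN/k)^k\le p/3$. By the chain rule, the column has entropy
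$h\ge(1-p/3)NH(s)$. Moreover, by concavity and $s<1/5$,
\begin{align*}
H(s)-H(p)&\ge p^2\log\frac{1-s}{s}\ge\frac{p^2}{2}\log\frac es\\
&\ge\frac{p^2}{2s}H(s)\ge\frac p3H(s).
\end{align*}
Hence $h\ge NH(p)$.

Let $X$ be uniform on a good code, and let $Z$, independent of $X$, have $n$
independent columns of this kind. Given $Y$, draw a conditionally independent
copy $(X',Z')$ of $(X,Z)$. If $\pi$ is the conditional probability that a
given bit of $Z$ is one, then $Z$ and $Z'$ differ there with probability
$\mathbb E[2\pi(1-\pi)]\le2s(1-s)$. If $X\ne X'$, then
$\wt(Z+Z')>2\lfloor pNn\rfloor$, since otherwise splitting $Z+Z'$ into two
halves would give a collision. As $s(1-s)<p(1-2p^2)$, Markov's inequality
gives $\Pr[X=X']\ge p^2$ for large $n$.

Since $2k\le C$, the pair $(X,Y)$ determines $Z$. Fix $\delta>0$. By the law
of large numbers, the pairs $(x,y)$ with $P(x,y)>2^{-n(h-\delta)}/|\calX|$
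have total probability $o(1)$. Therefore
\[
p^2\le\sum_{x,y}P(x,y)P(x|y)\le o(1)+\frac{2^{Cmn-n(h-\delta)}}{|\calX|}.
\]
Letting $n\to\infty$ and then $\delta\to0$ bounds the rate by
$1-h/(Cm)\le1-H(p)E/C$.
\end{pf}

Finally, Theorem~\ref{thm:gv} does not extend to blind codes.

\begin{claim}\label{cl:blind}
In each case below $1-H(2p)E/C>0$, yet no blind code of any length has two
codewords:
\begin{itemize}
\item[(a)] $C=1$, $E=3$, $p=0.03$, and $m$ a large multiple of $250$;
\item[(b)] $m=1$, $p=1/5$, and $E=C$ a large multiple of $6$.
\end{itemize}
\end{claim}
Case (a) is a path of three edges with unknown nonzero coding coefficients.
Case (b) concerns the abstract channel~\eqref{eq:channel} with an arbitrary
invertible $T$. Unlike (a), it lies in the range
$p<\min\{C/(2Em),2^{-(m+1)}\}$ singled out in~\cite[Claim~1]{WJL}.

\begin{pf}
Positivity follows from $H(0.06)<0.33$ and $H(0.4)<1$. Put $\epsilon=1/3000$.
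Call columns $x,x'$ {\it matched} if $Tx+\Th z=T'x'+\Th'z'$ for some $z,z'$ of
weight at most $(p-\epsilon)N$.

It suffices to find a random admissible pair $\Th,\Th'$ that matches each
fixed $x,x'$ with probability at least $1-\epsilon$. Indeed, for any two
codewords, some outcome then leaves at most $\epsilon n$ column positions
unmatched. In those positions take $z'=0$ and solve for $z$, at a cost of at
most $N$ flips each. The result is a collision.

We use Chebyshev's inequality in the following form. If events satisfy
$\Pr[A\cap B]\le\Pr[A]\Pr[B]$ pairwise and their probabilities sum to $\mu$,
then the probability that none occurs is at most $1/\mu$.

(a) Let $\Th=(g_1,g_2,1)$ and $\Th'=(g_3,g_4,1)$, with $g$ uniform in
$\F_q^4$. Fix a symbol $\beta$ of weight one. Try all
$z=(z_1,z_2,\beta)^{\top}$ and $z'=(z_3,z_4,0)^{\top}$ with $\wt(z_i)=0.044m$.
For large $m$ their weights are at most $0.089m=(p-\epsilon)N$. The matching
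equation is
\[
\langle g,a\rangle=\beta,\qquad a=(x+z_1,\,z_2,\,x'+z_3,\,z_4)\ne0 .
\]
Each such event has probability $1/q$. Two of them are independent if their
vectors $a$ are linearly independent, and disjoint otherwise. Since
$4H(0.044)>1$, Lemma~\ref{lem:vol} gives
$\mu=\binom m{0.044m}^4/q\to\infty$. Finally, condition on all $g_i$ being
nonzero, an event of probability at least $1-4/q$.

(b) Let $\Th=I$ and let $\Th'$ be a uniform invertible matrix. Let $S$ and
$S'$ be the sets of nonzero vectors at Hamming distance $C/6$ from $x$ and
$x'$ respectively. Each event $\Th'a\in S$ with $a\in S'$ gives a match. Two
distinct nonzero vectors are sent to a uniform pair of distinct nonzero
vectors, so these events satisfy the pairwise inequality. Since $H(1/6)>1/2$,
we have $\mu=|S||S'|/(2^C-1)\to\infty$.
\end{pf}

\section{Conclusion}
For $p\le1/4$, one set of random parity checks attains the GV-type rate on all
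admissible networks, provided that the receiver has $\Th$ when it decodes. The
Hamming-type bound, with its correction term, is a single injection. We have
not determined the full set of parameters for which that term can be dropped,
nor whether blind codes attain $1-H(2p)E/C$ when $p$ is sufficiently small.

\end{document}
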